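# Connecting Markov-Equivalent Causal Models with Latent Variables: When Counterfactual Bounds Have No Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial identification from a partial ancestral graph (PAG) reports the extreme values of a counterfactual query over the structural causal models (SCMs) in a Markov equivalence class (MEC) that fit the data. We ask whether the values in between are possible, and whether one such SCM can be deformed into another without changing the observational distribution. We prove that if the MEC contains one quasi-Markovian diagram, such as a DAG, then the counterfactual distributions of the entire class that fit the data form a contractible set. Every value between the optimal bounds is then attained. In contrast, on a fixed seven-variable PAG, the identified set of a causal effect can approximate any nonempty closed subset of $[0,1]$, even for positive and faithful data. Finally, we show that the bidirected edges of a PAG rule out gaps by themselves exactly when they form disjoint cliques.

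## 1 Introduction

When a causal query is not identified, its possible values are usually summarized by their minimum $l$ and maximum $r$. This summary loses nothing when the feasible set is convex, as in the linear programs of Balke and Pearl [3]. The same holds for a known *quasi-Markovian* diagram, whose feasible set is a product of polytopes [18, 16]. General diagrams lead to polynomial programs [22, 6], and Bellot determines when these reduce to a linear program for diagrams with at most two confounders per c-component [5]. Nonconvex model classes can leave gaps [9], and disconnected identified sets are known to arise from misclassified data [13].

Structural uncertainty is a further source of gaps, because the identified set becomes a union over diagrams. Without latent variables, the possible effects in an MEC form a finite set [11]. With latent variables, Bellot derives analytical bounds from a PAG [4], and Park and Lee characterize the counterfactuals that a PAG identifies [14]. Yang, Ejaz, Pan and Bareinboim [1] show that *skeleton-matched diagrams* (SMDs) and *directed-backboned diagrams* (DBDs) express all counterfactual distributions of the MEC. They compute $l$ and $r$ by continuous optimization over *PAG-constrained neural causal models* ($\mathcal P$-NCMs).

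These results leave open whether the space being searched is connected. This matters for reading $[l,r]$ as a set of possible answers, and for moving between causal orders while fitting the data. Our contributions are:

1. We characterize the MECs that contain a quasi-Markovian diagram, and prove that their counterfactual distributions fitting the data form a contractible set (Thm. 1).
2. We show that on these classes, the feasible set of $\mathcal P$-NCMs has one path component per directed backbone, whereas SMD masks give a single component (Prop. 3).
3. We show that outside these classes, identified sets can approximate any nonempty closed subset of $[0,1]$ (Thm. 2). We also determine which patterns of bidirected edges exclude gaps (Thm. 3).

## 2 Preliminaries

The published results that we use are stated in Appendix A. Proofs are in Appendices B and C.

**Structural Causal Models.** The set $\mathbf V$ consists of $n$ variables with finite domains. SCMs are recursive and, as in $\mathcal P$-NCMs, have mutually independent exogenous variables. An SCM is *compatible* with a diagram $\mathcal G$ if each mechanism $f_V$ reads no endogenous variable outside $Pa(V)$, and the variables reading any one exogenous variable form a bidirected clique. Unused arguments can always be added [1, Lem. 8], so requiring an SCM to induce $\mathcal G$ exactly would yield the same distributions.

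**Response Laws.** The *response* of $V$ is the random function $r_V=f_V(\cdot,\mathbf U)$ from $Dom(\mathbf V\setminus\{V\})$ to $Dom(V)$. The *response law* $\mu$ of an SCM is the joint distribution of its responses. Each entry of $\mu$ is a counterfactual probability, and each counterfactual probability is a sum of entries. We therefore identify $\mu$ with the collection $\mathbf P^{\mathcal L_3}$ of counterfactual distributions. A law is compatible with $\mathcal G$ if some SCM with that law is.

**MAGs, PAGs, and Graphical Notions.** We assume no selection bias. The MEC of a PAG $\mathcal P$ consists of all diagrams with its m-separations, and each diagram induces a maximal ancestral graph (MAG). A *maximal diagram* is one with no proper supergraph in the MEC.

We write $Sp[V]$ for $V$ together with its *spouses*, its neighbors along bidirected edges. We write $A\Rightarrow B$ for a *bow*, meaning that both $A\to B$ and $A\leftrightarrow B$ are present. A *c-component* is a connected component of the bidirected edges. A diagram is *quasi-Markovian* if each c-component is a bidirected clique.

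A *bucket* is a connected component of the $\circ\!\!-\!\!\circ$ edges of $\mathcal P$. A *loyal equivalent graph* (LEG) is a MAG in the class whose bidirected edges are exactly those of $\mathcal P$. An SMD is a diagram in the MEC with the skeleton of $\mathcal P$. A DBD is a diagram in the MEC obtained from a LEG, its *backbone*, by turning some directed edges into bows.

**Definition 1** (Compatible Laws and Identified Set). *Given a PAG $\mathcal P$ and a distribution $P(\mathbf V)$, let $\mathcal X=\mathcal X(\mathcal P,P)$ be the set of response laws that induce $P$ and are compatible with some diagram in the MEC. The identified set of a query $Q$ is $Q(\mathcal X)$.*

We assume throughout that $\mathcal X\neq\emptyset$. The optimal bounds of [1, Def. 12] are $l=\min Q(\mathcal X)$ and $r=\max Q(\mathcal X)$.

## 3 Characterizing Quasi-Markovian PAG MECs

To move through an MEC, we need a local condition guaranteeing that a diagram belongs to it. The following one is an analogue, for bows, of the conditions for legitimate mark changes in [21].

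**Definition 2** (Hereditary Diagram). *A diagram is hereditary if it is obtained from a LEG by turning some directed edges into bows, and every bow $A\Rightarrow B$ satisfies*

$$Pa(A)\subseteq Pa(B),\qquad Sp[A]\subseteq Sp[B].\tag{1}$$

**Proposition 1.** *[Hereditary Diagrams in the MEC] Every hereditary diagram belongs to the MEC, and every maximal diagram is hereditary.*

**Definition 3** (Blocks and Quasi-Markovian PAGs). *A block of $\mathcal P$ is a connected component of its bidirected edges, possibly a single vertex. We call $\mathcal P$ quasi-Markovian if its MEC contains a quasi-Markovian diagram.*

**Proposition 2.** *[Characterization of Quasi-Markovian PAGs] Let $L$ be any LEG of $\mathcal P$. Then $\mathcal P$ is quasi-Markovian if and only if:*

1. *any two vertices in the same block are adjacent; and*
2. *$Pa_L(A)\subseteq Pa_L(B)$ for every edge $A\to B$ of $L$ within a block.*

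*In that case, every block is a bidirected clique in every maximal diagram.*

**Example 1** (Quasi-Markovian PAGs). Both conditions hold when the bidirected edges of $\mathcal P$ form disjoint cliques. This covers every MEC containing a DAG. It also covers $A\circ\!\!\to B\leftrightarrow C\leftarrow\!\!\circ D$, whose MEC contains no DAG. That MEC contains $A\leftrightarrow B\leftrightarrow C\leftrightarrow D$, so the true diagram need not be quasi-Markovian when its PAG is. ■

## 4 Connecting SCMs in a PAG MEC

### 4.1 Contractibility

Averaging two response laws can leave the MEC, since the random choice between them acts as a common cause of all variables. It can also mix incompatible causal orders. We instead change mechanisms locally.

**Example 2** (Reversing an Edge). Consider $X\circ\!\!-\!\!\circ Y$ and the SCM $X\leftarrow U_X$, $Y\leftarrow f(X,U_Y)$. First, let $Y$ read $U_X$ in place of $X$ with probability $s$. At $s=1$, the diagram is $X\leftrightarrow Y$. Next, let $X$ be drawn afresh from $P(x\mid y)$ with probability $s$. At $s=1$, the diagram is $Y\to X$. The observational distribution never changes, while $P(y\mid do(x))$ passes through every value between $P(y\mid x)$ and $P(y)$. ■

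In larger graphs, the first move creates confounding that may open an inducing path, and the second removes confounding that may be needed to fit the data. Our main result shows that the moves can be scheduled to avoid both problems, with one schedule for the entire class.

**Theorem 1.** *[Contractibility of Compatible Laws] If $\mathcal P$ is quasi-Markovian, then $\mathcal X(\mathcal P,P)$ is contractible. Specifically, there are $\mu^*\in\mathcal X$ and a continuous map $h:\mathcal X\times[0,1]\to\mathcal X$ such that*

$$h(\mu,0)=\mu,\qquad h(\mu,1)=\mu^*,$$

*and each path $h(\mu,\cdot)$ consists of at most $2n$ line segments.*

The theorem needs neither positivity nor faithfulness. Its proof treats one block at a time. Where an edge must be reversed, the child first recomputes its parent from the parent's inputs. The block then switches to a fixed mechanism with independent noise. Both operations are linear in $\mu$ and do not depend on which diagram generated it.

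**Corollary 1** (No Gaps). *If $\mathcal P$ is quasi-Markovian, the identified set of every continuous real-valued query is exactly $[l,r]$.*

This applies to counterfactual probabilities and their contrasts. It also applies to conditional queries whose conditioning event has positive probability throughout $\mathcal X$.

### 4.2 Adjacency Masks

Adjacency masks $\mathbf m=\langle\mathbf m^D,\mathbf m^B\rangle$ have entries in $[0,1]$, and their positive entries specify a diagram. We describe a fitted model by its masks and its response law, leaving aside the network weights.

**Definition 4** (Feasible Pairs). *Let $\mathcal Z^{SMD}$ be the set of pairs $(\mathbf m,\mu)$ such that $\mathbf m$ specifies an SMD and $\mu\in\mathcal X$ is compatible with it. Let $\mathcal Z^{NCM}$ be the subset whose masks satisfy the $\mathcal P$-NCM constraints [1, Defs. 4 and 9].*

These constraints fix the entries determined by $\mathcal P$, require the diagram to be a DBD, and impose $m^D_{ij}+m^D_{ji}=1$ on each $\circ\!\!-\!\!\circ$ edge.

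**Proposition 3.** *[Components of the Feasible Set] Let $\mathcal P$ be quasi-Markovian and let $P$ be faithful to it. Then $\mathcal Z^{SMD}$ is path-connected, while $\mathcal Z^{NCM}$ has exactly one path component for each LEG.*

A complete PAG thus gives $n!$ components. To change its backbone, a $\mathcal P$-NCM must violate its constraints or jump, as the penalties and order sampling in [1] allow it to do. SMDs express the same laws as DBDs, but also contain the intermediate diagrams needed to reverse an edge continuously.

## 5 Gaps in Partial Identification

Outside quasi-Markovian classes, the independence of two confounders can force a hidden quantity to be the same for all units, without the data revealing its value.

**Example 3** (A Two-Point Identified Set). Consider the diagram $X\to A\leftrightarrow B\leftrightarrow C\leftarrow X$. For independent fair bits $X,U_1,U_2$ and $\theta\in\{0,1\}$, let

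$$A=U_1\oplus\theta X,\qquad C=U_2\oplus\theta X,\qquad B=U_1\oplus U_2.$$

Both values of $\theta$ give the same observational distribution, in which $B=A\oplus C$. In any compatible SCM, $X$ is independent of the other responses, so $B=A_x\oplus C_x$ almost surely for both values of $x$. Hence $A_0\oplus A_1=C_0\oplus C_1$. The two sides are independent, so they are constant. The identified set of $P(A_0\neq A_1)$ is $\{0,1\}$. ■

Deducing determinism from independent sources is a standard device in the study of correlation networks [8]. The example uses a known diagram and a distribution that is neither positive nor faithful. The next result removes these restrictions and applies to an interventional query.

**Theorem 2.** *[Arbitrary Gaps] There is a PAG on seven variables, with binary $X$ and $Y$, that has the following property. For every nonempty closed $\Lambda\subseteq[0,1]$, every $t\in[0,1]$ and every $\varepsilon>0$, there are finite domains for the other variables and a strictly positive, faithful $P$ such that:*

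1. *the identified set of $P(Y=1\mid do(X=1))$ is within Hausdorff distance $\varepsilon$ of $\Lambda$;*
2. *the identified set of $P(Y=1\mid do(X=0))$ lies within $\varepsilon$ of $t$.*

*Such distributions fill a full-dimensional subset of the observational distributions of the MEC.*

Take $\Lambda=\{0,1\}$ and $t=1/2$. The optimal bounds on the average treatment effect are then close to $[-1/2,1/2]$, yet every compatible SCM has an effect of magnitude at least $1/2-2\varepsilon$. The data exclude a zero effect although the bounds contain zero. This MEC has a single maximal diagram, so the conclusion also holds when that diagram is known.

**Theorem 3.** *[Dichotomy for Bidirected Edges] Let $\mathcal B$ be an undirected graph without isolated vertices. The following are equivalent:*

1. *$\mathcal B$ is a disjoint union of cliques.*
2. *For every PAG whose bidirected edges form a copy of $\mathcal B$, and every positive, faithful $P$, the identified set of every counterfactual probability is an interval.*

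## 6 Discussions

One quasi-Markovian diagram in an MEC makes the compatible laws of the whole class contractible (Thm. 1). For these classes, the bounds of [1] describe the identified set of a scalar query completely (Cor. 1). For other classes, the bounds can omit most of what the data imply (Thm. 2).

Two limitations remain. First, Theorem 3 classifies patterns of bidirected edges. We do not claim that each individual PAG failing Proposition 2 admits a gap. Second, the query need not be monotone along our paths, so connectedness does not exclude local optima in training.

# Appendices

## A Background and Definitions

**Fact 1** ([20, Thm. 2]). The LEGs are the graphs obtained from $\mathcal P$ by replacing each $\circ\!\!\to$ with $\to$ and orienting each bucket acyclically without unshielded colliders.

**Fact 2** ([20, App. A]; [21, Prop. 3]). Every edge within a bucket is $\circ\!\!-\!\!\circ$. In a LEG, the vertices of a bucket have the same spouses and the same parents outside the bucket.

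Consequently, all LEGs agree on edges between buckets, and each LEG has a topological order in which every bucket is consecutive. A block of size at least two is a union of buckets. Every other bucket consists of singleton blocks.

**Fact 3** ([1, Lem. 7]). Every diagram in the MEC is a subgraph of a DBD.

**Fact 4** ([1, Fact 3]; [19, Lem. 9]). Let $M$ be the MAG of $\mathcal G$. If $A\leftrightarrow B$ is in $M$, then $A$ and $B$ lie in one c-component of $\mathcal G$. If $M$ contains $C*\!\!\to A\to B$ with $C,B$ nonadjacent, then $A\leftrightarrow B$ is not in $\mathcal G$.

**Fact 5** ([10]). Distinct vertices outside $\mathbf Z$ are m-connected given $\mathbf Z$ if and only if they are joined by an *open walk*. This is a walk on which every collider occurrence is in $\mathbf Z$ and every non-collider occurrence is outside $\mathbf Z$.

**Fact 6** ([22, Thm. 2.4]; [15]). Fix a diagram and the endogenous domains. Every compatible response law can be generated with one exogenous variable per maximal bidirected clique, on finite domains of bounded size. The compatible laws are therefore a finite union of polynomial images of products of simplices, and form a compact set.

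**Fact 7** ([12]). For a DAG whose variables have finite domains of size at least two, almost every choice of conditional probability tables is faithful.

## B Supporting Lemmas

### B.1 Lemmas over graphs

**Lemma 1** (Shortest Open Walks). *Let $\mathcal G$ be obtained from a LEG by turning some directed edges into bows. Among the shortest open walks between two vertices, choose one that uses the bidirected edges of bows least often. If it uses the bidirected edge of a bow $A\Rightarrow B$, then its next edge on the side of $A$ is either $C\to A$ with $C\notin Pa(B)$, or $C\leftrightarrow A$ with $C\notin Sp[B]$.*

*Proof.* If this occurrence of $A$ were an endpoint or a non-collider, we could replace $A\leftrightarrow B$ with $A\to B$. So the walk contains $C*\!\!\to A\leftrightarrow B$.

Suppose $C=B$, and delete the segment $B\leftrightarrow A\leftrightarrow B$. If $B\in\mathbf Z$, both outer edges point into $B$, so the merged occurrence is a collider. If $B\notin\mathbf Z$, neither does, so it is a non-collider or an endpoint. Either way, we obtain a shorter open walk.

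Hence $C\neq B$. An edge $C*\!\!\to B$ of the same type as $C*\!\!\to A$ would shorten the walk while keeping the marks at $C$ and $B$. No such edge can exist. □

**Lemma 2** (Bows Leaving a Block). *In a hereditary diagram, if $A\Rightarrow B$ and $B$ is outside the block of $A$, then $A'\Rightarrow B$ for every $A'$ in that block.*

*Proof.* Let $A'\leftrightarrow A$ be an edge of $\mathcal P$. By (1), $A'$ is a spouse of $B$. These two vertices lie in different blocks, so they form a bow. If $B\to A'$, then $A$ would be an ancestor of its spouse $A'$ in the LEG. Thus $A'\Rightarrow B$. Repeat along the bidirected edges of the block. □

### B.2 Lemmas over SCMs

This subsection uses Propositions 1 and 2, whose proofs rely only on Appendices A and B.1.

Let $\mathcal P$ be quasi-Markovian. Fix a LEG $L$ and a topological order $<$ of $L$ in which buckets are consecutive. List the blocks as $\mathbf K_1,\dots,\mathbf K_m$ in the order of their last vertices. In a diagram $\mathcal G$, a block $\mathbf K$ is:

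- *aligned* if $Pa_{\mathcal G}(V)\setminus\mathbf K=Pa_L(V)\setminus\mathbf K$ for all $V\in\mathbf K$;
- *ready* if it is aligned and no bow is directed from $\mathbf K$ to its complement;
- *settled* if it is aligned and is a c-component.

Let $\mathbb G_j$ be the set of hereditary diagrams in which all blocks are bidirected cliques and $\mathbf K_{j+1},\dots,\mathbf K_m$ are settled. Let $\mathcal X_j$ consist of the laws that induce $P$ and are compatible with a member of $\mathbb G_j$. By Propositions 1 and 2, $\mathcal X_j\subseteq\mathcal X$ and $\mathcal X_m=\mathcal X$.

We define a linear map $T_j$ on response laws. If $|\mathbf K_j|\ge2$, it is the identity. If $\mathbf K_j=\{V\}$ lies in the bucket $\Gamma$, put

$$\mathbf N=\{V\}\cup(Pa_L(V)\cap\Gamma).$$

For each $C\in\mathbf N\setminus\{V\}$, replace $r_C$ by the potential outcome of $C$ when all variables except $C$ and $V$ are held fixed. Leave all other responses unchanged, and let $T_j\mu$ be the resulting law. A response $r_C$ that does not depend on $V$ is unaffected.

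**Lemma 3** (Reorientation). *For $\mu\in\mathcal X_j$, the segment from $\mu$ to $T_j\mu$ lies in $\mathcal X_j$. Moreover, $T_j\mu$ is compatible with a member of $\mathbb G_j$ in which $\mathbf K_j$ is ready.*

*Proof.* Let $\mu$ be compatible with $\mathcal G\in\mathbb G_j$.

Suppose $|\mathbf K_j|\geq2$. Then $\mathbf K_j$ is a union of buckets, so it is aligned. If a bow led from $\mathbf K_j$ to an outside vertex $B$, Lemma 2 would place $B$ after all of $\mathbf K_j$. The block of $B$ would then be settled, contradicting the existence of the bow. Thus $\mathbf K_j$ is already ready.

Now let $\mathbf K_j=\{V\}$. Put $\Gamma'=\{A\in\Gamma:A\le V\}$, and let $\Pi$ be the common set of outside parents of $\Gamma$. The set $\mathbf N$ consists of $V$ and its neighbors in $\Gamma'$, and is a clique by Fact 1. Let $\mathbf C$ be the set of children of $V$ in $\mathcal G$ that lie in $\mathbf N$.

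**Step 1: Locating the confounding.** The vertices of $\Gamma\setminus\Gamma'$ are settled. They therefore have no spouses and no children in $\Gamma'$. A child of $\Gamma$ outside $\Gamma$ comes after $V$, so its block is also settled. Hence every bow starting in $\Gamma'$ ends in $\Gamma'$.

Start from $A\in\mathbf C\cup\{V\}$, and follow bows until reaching a vertex $B\in\Gamma'$ with no outgoing bow. Since $B$ is a singleton block, every spouse $W$ of $B$ satisfies $W\Rightarrow B$. By (1), $Sp[B]$ is the c-component of $A$, and this c-component and its parents lie in $\{B\}\cup Pa(B)$.

In particular, $\{B\}\cup Pa(B)$ contains $V$. Its intersection with $\Gamma$ lies in $\Gamma'$ and is a clique by Fact 1, so this intersection lies in $\mathbf N$. Let $\mathbf D$ be the union of the c-components meeting $\mathbf C\cup\{V\}$. We have shown that

$$\mathbf D\cup Pa_{\mathcal G}(\mathbf D)\subseteq\mathbf N\cup\Pi.\tag{2}$$

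**Step 2: Changing the diagram.** Put $\mathbf Q=\mathbf D\cap\mathbf N$. Form $\mathcal G_1$ from $\mathcal G$ by joining each vertex of $\mathbf Q$ to every other vertex of $\mathbf D$ with a bidirected edge. By (2), all new edges form bows. Form $\mathcal G_2$ from $\mathcal G_1$ by reversing $V\to C$ for every $C\in\mathbf C$.

After the reversal, $V$ has no child in $\Gamma'$, so the bucket is still acyclic. The parents of $V$ in $\Gamma$ form the clique $\mathbf N\setminus\{V\}$, and no other vertex gains a parent. By Fact 1, the new backbone is a LEG.

We check (1) in both $\mathcal G_1$ and $\mathcal G_2$. Bows outside $\mathbf D$ are unaffected. Within $\mathbf D$ there are two kinds of vertices:

- A vertex of $\mathbf Q$ has $Sp[\cdot]=\mathbf D$. Its parents are $\Pi$ and its predecessors in the acyclically oriented clique $\mathbf N$.
- A vertex $W\in\mathbf D\setminus\mathbf Q$ has $Sp[W]=Sp_{\mathcal G}[W]\cup\mathbf Q$. It is a parent of all of $\Gamma$, so (2) and acyclicity give $Pa(W)\subseteq\Pi$.

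This verifies (1) for all bows into $\mathbf Q$. The remaining bows in $\mathbf D$ are old bows within $\mathbf D\setminus\mathbf Q$, which retain (1). The blocks after $\mathbf K_j$ are disjoint from $\mathbf D$ and stay settled. Thus $\mathcal G_1,\mathcal G_2\in\mathbb G_j$. In $\mathcal G_2$, the parents of $V$ are $Pa_L(V)$ and include all its spouses, so $\{V\}$ is ready.

**Step 3: Changing the SCM.** Take an SCM with law $\mu$ that is compatible with $\mathcal G$. Add an independent coin of bias $s$, read by $\mathbf C$. On heads, each $C\in\mathbf C$ evaluates $f_V$ itself and uses the result in place of its input $V$.

This SCM is compatible with $\mathcal G_1$. Indeed, $V\Rightarrow C$ in $\mathcal G_1$ gives $Pa(V)\subseteq Pa(C)$. The readers of an exogenous input of $V$ form a clique in $\mathbf D$, and they remain a clique when $\mathbf C\subseteq\mathbf Q$ is added.

The factual value of every variable is unchanged, and the response law is $(1-s)\mu+sT_j\mu$. At $s=1$ the edges $V\to C$ are unused, so $T_j\mu$ is also compatible with $\mathcal G_2$. □

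A *block law* for $\mathbf K$ is a distribution of $(r_V)_{V\in\mathbf K}$ under which each $r_V$ depends only on $Pa_L(V)\setminus\mathbf K$. We write $\mu_{-\mathbf K}$ for the marginal law of the responses outside $\mathbf K$. The resampling argument below adapts the idea behind the rules for splitting latent variables in [7, 2].

**Lemma 4** (Detaching a Block). *Let $\mu\in\mathcal X_j$ be compatible with a diagram $\mathcal G\in\mathbb G_j$ in which $\mathbf K=\mathbf K_j$ is ready. Obtain $\mathcal G^-$ by deleting the bidirected edges between $\mathbf K$ and its complement. Then:*

1. *$\mathcal G^-\in\mathbb G_{j-1}$.*
2. *For every block law $\nu$, the law $\mu_{-\mathbf K}\otimes\nu$ is compatible with $\mathcal G^-$, and its mixtures with $\mu$ are compatible with $\mathcal G$.*
3. *For some block law $\nu$, the law $\mu_{-\mathbf K}\otimes\nu$ induces $P$.*

*Proof.* **Part 1.** The deleted edges belong to bows, so the backbone is intact. In $\mathcal G^-$, each $V\in\mathbf K$ has $Sp[V]=\mathbf K$. Every other spouse set loses exactly its members in $\mathbf K$. Hence (1) persists, and $\mathbf K$ is settled.

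**Part 2.** Let the clique $\mathbf K$ draw its responses from one new exogenous variable with law $\nu$. For a mixture, a coin read by $\mathbf K$ selects between the old and new responses.

**Part 3.** Let $\mathbf D_1,\dots,\mathbf D_k$ be the c-components of the subgraph on $\mathbf V\setminus\mathbf K$, and put $\mathbf F_i=\mathbf D_i\cup Pa_{\mathcal G}(\mathbf D_i)$. Suppose $V\in\mathbf K$ has a spouse $W\in\mathbf D_i$. Readiness gives $W\Rightarrow V$, so $Sp[W]\subseteq Sp[V]$. Propagating through $\mathbf D_i$, every vertex of $\mathbf D_i$ has a bow into $V$. By (1),

$$\mathbf F_i\subseteq Pa_{\mathcal G}(V).\tag{3}$$

Take an SCM with law $\mu$ that is compatible with $\mathcal G$. Let $\mathbf U_i$ collect the exogenous variables read in $\mathbf D_i$, and let $\mathbf U_0$ collect the rest. These collections are disjoint, hence independent.

For an assignment $\mathbf v$, let $E_i(\mathbf v)$ be the event that the equations of $\mathbf D_i$ hold at $\mathbf v$. It depends only on $\mathbf U_i$ and $\mathbf v_{\mathbf F_i}$. Define $E_{\mathbf K}(\mathbf v)$ likewise for the equations of $\mathbf K$. Then

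$$P(\mathbf v)=\Pr\Big(E_{\mathbf K}(\mathbf v)\,\Big|\,\bigcap_i E_i(\mathbf v)\Big)\prod_i\Pr(E_i(\mathbf v)),\tag{4}$$

where the right side is read as zero if the product vanishes.

Give $\mathbf K$ a new exogenous variable with the following independent components: a copy of $\mathbf U_0$, and, for each $i$ and each value $\mathbf f$ of $\mathbf F_i$, a sample $\mathbf U_i^{\mathbf f}$ from the law of $\mathbf U_i$ given $E_i(\mathbf f)$. The sample is arbitrary if that event is null.

Each $V\in\mathbf K$ now evaluates its old mechanism using the copy of $\mathbf U_0$, and using $\mathbf U_i^{\mathbf v_{\mathbf F_i}}$ in place of $\mathbf U_i$. By (3), it can read the required index whenever it reads part of $\mathbf U_i$. The new responses of $\mathbf K$ are independent of the others. They satisfy the equations at $\mathbf v$ with the conditional probability in (4), so the new SCM induces $P$.

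Finally, for fixed values outside $\mathbf K$, the equations of $\mathbf K$ have a unique solution. Replace each response in $\mathbf K$ by its coordinate of that solution. This does not change which assignments satisfy the equations. Every directed edge within $\mathbf K$ is a bow, so by (1) the new $r_V$ depends only on $Pa_{\mathcal G}(V)\setminus\mathbf K=Pa_L(V)\setminus\mathbf K$. We have obtained a block law. □

The last lemma is the c-component formula of Tian and Pearl [17], in the form we need. For $\mathbf S\subseteq\mathbf K$, write $\nu[\mathbf S](\mathbf v)$ for the probability under a block law $\nu$ that the equations of $\mathbf S$ hold at $\mathbf v$.

**Lemma 5** (Block Factors). *If a product of block laws $\nu_1\otimes\dots\otimes\nu_m$ induces $P$, then whenever $P(\mathbf v)>0$,*

$$\nu_j[\mathbf K_j](\mathbf v)=\prod_{V\in\mathbf K_j}P(v\mid\mathbf v_{<V}).$$

*Proof.* Each response depends only on earlier variables. For an initial segment $\mathbf S$ of $<$, we therefore have $P(\mathbf v_{\mathbf S})=\prod_j\nu_j[\mathbf K_j\cap\mathbf S](\mathbf v)$. Adding one vertex to $\mathbf S$ changes only the factor of its block. Take the ratios for successive segments and multiply those belonging to $\mathbf K_j$. □

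## C Proofs

**Proposition 1** *[Hereditary Diagrams in the MEC].*

*Proof.* In a hereditary diagram, Lemma 1 and (1) show that any two m-connected vertices are joined by an open walk in the backbone. The diagram thus has the same m-separations as its backbone.

Let $\mathcal G$ be maximal. It is a DBD by Fact 3. Suppose $A\Rightarrow B$ and $C*\!\!\to A$ with $C\ne B$. Add an edge $C*\!\!\to B$ of the same type, which creates no directed cycle. On an open walk, each use of this edge can be replaced by $C*\!\!\to A\leftrightarrow B$ if $A\in\mathbf Z$, and by $C*\!\!\to A\to B$ otherwise. The addition therefore preserves all m-separations. By maximality the edge was already present, which proves (1). □

**Proposition 2** *[Characterization of Quasi-Markovian PAGs].*

*Proof.* If both conditions hold, complete every block of $L$ to a bidirected clique. The result is quasi-Markovian and hereditary, so it lies in the MEC.

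Conversely, let $\mathcal G_0$ be a quasi-Markovian member with MAG $M_0$. By Fact 4, each block lies in a c-component of $\mathcal G_0$ and is therefore a bidirected clique there. This gives Condition 1.

For Condition 2, let $C\to A\to B$ be in $L$, with $A,B$ in one block. If $C$ and $B$ are adjacent, then $C\to B$ because $L$ is ancestral. Otherwise $C$ is outside the block, and hence outside the bucket of $A$. The arrowhead at $A$ is then invariant. Since $\langle C,A,B\rangle$ is an unshielded non-collider, $M_0$ contains $C*\!\!\to A\to B$. By Fact 4, this contradicts $A\leftrightarrow B\in\mathcal G_0$.

For the last claim, let $\mathcal G$ be maximal, and obtain $\mathcal G'$ by completing its blocks. Conditions 1 and 2, applied to the backbone of $\mathcal G$, show that the new edges form bows satisfying the parent inclusion in (1). By Lemma 2, bows between different blocks still satisfy both inclusions.

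A walk in $\mathcal G'$ chosen as in Lemma 1 therefore uses no bidirected edge between blocks. If it used the bidirected edge of a bow $A\Rightarrow B$ within a block, it would also use $C\leftrightarrow A$ with $C\notin Sp[B]$. That is an edge between blocks, a contradiction. The walk thus lies in the backbone. Hence $\mathcal G'$ is in the MEC, and $\mathcal G'=\mathcal G$. □

**Theorem 1** *[Contractibility of Compatible Laws].*

*Proof.* Start with any law in $\mathcal X$, and apply Lemmas 3 and 4 for $j=m,\dots,1$. Stage $j$ leaves the responses of later blocks untouched. The outcome is therefore a product of block laws that induces $P$. Fix one such outcome,

$$\mu^*=\nu_1^*\otimes\dots\otimes\nu_m^*,$$

and define the linear maps $S_j\mu=\mu_{-\mathbf K_j}\otimes\nu_j^*$.

Let $\mu\in\mathcal X_j$ and $\mu'=T_j\mu$. We claim that $S_j\mu'$ induces $P$. Lemmas 3 and 4 give a block law $\nu$ with $\mu'_{-\mathbf K_j}\otimes\nu\in\mathcal X_{j-1}$. Running the remaining stages extends $\nu$ to a product of block laws inducing $P$. By Lemma 5,

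$$\nu[\mathbf K_j](\mathbf v)=\nu_j^*[\mathbf K_j](\mathbf v)\qquad\text{whenever }P(\mathbf v)>0.$$

The observational distribution of $S_j\mu'$ thus agrees with $P$ on the support of $P$. Both have total mass one, so they are equal.

By Lemma 4, $S_j\mu'\in\mathcal X_{j-1}$. The observational distribution is linear in the response law, so the same lemma places the segment from $\mu'$ to $S_j\mu'$ in $\mathcal X$. Together with Lemma 3, this shows that for every $\mu\in\mathcal X$, the polygonal path through

$$\mu,\quad T_m\mu,\quad S_mT_m\mu,\quad\dots,\quad S_1T_1\cdots S_mT_m\mu=\mu^*$$

stays in $\mathcal X$. It has $2m\le2n$ segments, and its vertices are linear functions of $\mu$. Traversing each segment in time $1/(2m)$ defines the continuous map $h$. □

**Corollary 1** *(No Gaps).*

*Proof.* The set $\mathcal X$ is compact by Fact 6 and connected by Theorem 1. Its image under a continuous real function is a closed interval. □

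**Proposition 3** *[Components of the Feasible Set].*

*Proof.* Suppose $\mathcal G\subseteq\mathcal G'$. The segment from a mask of $\mathcal G$ to a mask of $\mathcal G'$ specifies $\mathcal G'$ everywhere except at its start. We can therefore move between nested admissible diagrams while holding fixed any law compatible with the smaller one.

For $\mathcal Z^{SMD}$, first enlarge the diagram to a maximal one. Each stage of the contraction then passes through diagrams

$$\mathcal G\subseteq\mathcal G_1\supseteq\mathcal G^\circ\subseteq\mathcal G_2\supseteq\mathcal G_2^-,$$

where $\mathcal G^\circ$ is $\mathcal G_1$ without the edges $V\to C$, $C\in\mathbf C$. For a block of size at least two, the first four diagrams coincide.

All these diagrams except $\mathcal G^\circ$ are hereditary, hence SMDs. The diagram $\mathcal G^\circ$ keeps the skeleton because the edges $V\leftrightarrow C$ remain. It has every m-separation of $\mathcal G_1$. It has no others, since it is compatible with a law inducing the faithful distribution $P$. So it too is an SMD.

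At the end, delete the directed edges within blocks, which $\mu^*$ does not use. By the same argument the result is an SMD, and it is the same for all starting pairs. This proves path-connectedness.

In $\mathcal Z^{NCM}$, acyclicity and $m^D_{ij}+m^D_{ji}=1$ force $\mathbf m^D$ to have entries in $\{0,1\}$. The backbone is thus constant along paths. Fix any LEG, use it as the reference $L$ in Appendix B.2, and let $L^+$ be $L$ with its blocks completed. The law $\mu^*$ is compatible with the DBD $L^+$, so a feasible pair with backbone $L$ exists.

From any pair with backbone $L$, enlarging to a maximal diagram preserves the backbone. The contraction then has $\mathbf C=\emptyset$ at every stage. It changes only the law and the bidirected masks, stays among DBDs, and ends at $L^+$ with law $\mu^*$. The pairs with backbone $L$ therefore form one path component. □

**Theorem 2** *[Arbitrary Gaps].*

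*Proof.* **Step 1: The MEC.** Let $\mathcal H$ have the edges

$$W\to X,\quad X\to A,\quad X\to C,\quad A\to Y,\quad D\to Y,$$

$$X\leftrightarrow D,\quad A\leftrightarrow D,\quad B\leftrightarrow D,\quad A\leftrightarrow B,\quad B\leftrightarrow C.$$

This graph is ancestral. An inducing path with interior vertices cannot end at $Y$, since the neighbor of $Y$ would be a non-collider. Its interior vertices must then be colliders that are proper ancestors of a vertex other than $Y$. Only $X$ qualifies, and $W\to X\leftrightarrow D$ is not inducing. So $\mathcal H$ is a MAG. Let $\mathcal P$ be its PAG.

Equivalent MAGs have the same unshielded colliders and agree on colliders along common discriminating paths [21, Prop. 1]. This determines the following marks:

- The unshielded colliders $\langle W,X,D\rangle$, $\langle X,D,B\rangle$, $\langle X,A,B\rangle$, $\langle X,C,B\rangle$, $\langle A,B,C\rangle$ and $\langle D,B,C\rangle$ force $W*\!\!\to X$ and all bidirected edges except $A\leftrightarrow D$.
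- The unshielded non-colliders $\langle W,X,A\rangle$, $\langle W,X,C\rangle$, $\langle B,A,Y\rangle$ and $\langle B,D,Y\rangle$ force the other four directed edges. By Fact 4, none of these can be confounded.
- The discriminating path $\langle W,X,D,A\rangle$ forces $A*\!\!\to D$. The orientation $A\to D$ would make $X$ an ancestor of its spouse, so $A\leftrightarrow D$ is forced.

Every diagram in the MEC is therefore a subgraph of $\mathcal H^+=\mathcal H\cup\{W\leftrightarrow X\}$. This diagram is hereditary, so it is the unique maximal diagram.

**Step 2: A limiting distribution.** Assume $\varepsilon<1$ and put $p=\varepsilon/4$. Let $W$ be binary, and let $A,B,C,D$ take values in $\mathbb Z_{2k}$. Choose $k$ and $g:\mathbb Z_{2k}\to[0,1]$ so that $g=t$ on even residues and $g$ maps the odd residues onto an $\varepsilon/4$-dense subset of $\Lambda$.

Let $U_0$ be Bernoulli$(p)$, and let $U_1,U_2$ be uniform on the even residues. For odd $\theta$, define $\mathcal M_\theta$ by

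$$W=0,\quad X=U_0,\quad A=U_1+\theta X,\quad D=U_1+\theta U_0,\quad C=U_2+\theta X,\quad B=U_1-U_2,$$

with $Y=1$ drawn with probability $g(A-D)$. This SCM is compatible with $\mathcal H$.

The variables $U_i'=U_i+(\theta-1)X$, $i=1,2$, are independent, uniform on the even residues, and independent of $X$. In terms of them,

$$A=D=U_1'+X,\qquad C=U_2'+X,\qquad B=U_1'-U_2'.\tag{5}$$

All the $\mathcal M_\theta$ therefore induce the same distribution $P_0$.

Consider any SCM that is compatible with $\mathcal H^+$ and induces $P_0$. In it, $X$ is independent of $(A_0,A_1,B,C_0,C_1)$, where subscripts denote interventions on $X$. By (5), $A_x-C_x=B$ and $A_x\equiv x\pmod 2$ almost surely for both $x$. Hence $A_1-A_0=C_1-C_0$. The two sides are independent because $A$ and $C$ are not spouses, so they equal an odd constant $\theta$.

Since $D=A$ almost surely, we get $A_x-D=\theta(x-X)$. Put $\varphi_x=\mathbb E[g(A_x-D)]$. Then

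$$\varphi_0=(1-p)t+p\,g(-\theta),\qquad\varphi_1=pt+(1-p)g(\theta).$$

Thus $(\varphi_0,\varphi_1)$ is within $\varepsilon/4$ of $(t,g(\theta))$ in the maximum norm.

By compactness (Fact 6), there is $\eta>0$ with the following property. If a law is compatible with $\mathcal H^+$ and its observational distribution is within total variation $\eta$ of $P_0$, then its pair $(\varphi_0,\varphi_1)$ is within $\varepsilon/2$ of $(t,g(\theta))$ for some odd $\theta$. Otherwise, a convergent sequence of counterexamples would contradict the preceding calculation.

**Step 3: A common perturbation.** By Fact 6, the observational distributions of the MEC are the margins $P_\psi$ of a Bayesian network with one finite latent variable per maximal bidirected clique of $\mathcal H^+$. Here $\psi$ ranges over the probability tables. Realize this network as an SCM $\mathcal N_\psi$, with noise independent of that of $\mathcal M_\theta$.

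Toss six independent coins of bias $\delta$: one shared by $X$ and $D$, and one for each other variable. A variable uses its mechanism from $\mathcal N_\psi$ on heads, and from $\mathcal M_\theta$ on tails. The resulting SCM $\mathcal M_{\theta,\delta,\psi}$ is compatible with $\mathcal H^+$.

Its observational distribution $P_{\delta,\psi}$ does not depend on $\theta$. To see this, condition on all exogenous variables except $U_1,U_2$, which fixes $X$. Change variables to $U_1',U_2'$ as before. Each of $A,B,C,D$ that receives tails is given by its formula in (5). For $D$, this holds because tails on the shared coin implies $X=U_0$. No other mechanism involves $\theta$.

**Step 4: Positivity, faithfulness and dimension.** The dimension $d$ of the observational model is the generic rank of the polynomial map $\psi\mapsto P_\psi$. By Fact 7, choose an interior $\psi$ at which the rank is $d$ and $P_\psi$ is faithful. For $\delta>0$ we have $P_{\delta,\psi}\geq\delta^6P_\psi>0$.

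The map $(\delta,\psi)\mapsto P_{\delta,\psi}$ is polynomial, and $P_{1,\psi}=P_\psi$. Each required conditional dependence is thus witnessed by a polynomial in $\delta$ that is nonzero at $\delta=1$. The same is true of a $d\times d$ minor of the Jacobian in $\psi$. Choose $0<\delta<\min(\eta/6,\varepsilon/24)$ avoiding their finitely many roots. Varying $\psi$ in a small neighborhood now gives a $d$-dimensional family of positive, faithful distributions.

**Step 5: The identified set.** Let $P=P_{\delta,\psi}$ belong to this family. It is within total variation $6\delta$ of $P_0$. By construction, $P(Y=1\mid A,D)$ is within $\delta$ of $g(A-D)$.

In every SCM compatible with $\mathcal H^+$, the response of $Y$ is independent of all others. For each law in $\mathcal X(\mathcal P,P)$, it follows that

$$|P(Y=1\mid do(x))-\varphi_x|\le\delta.$$

By the choice of $\eta$, its two interventional probabilities are within $\varepsilon/2+\delta<\varepsilon$ of $t$ and of a point of $\Lambda$, respectively.

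Conversely, for every odd $\theta$, the SCM $\mathcal M_{\theta,\delta,\psi}$ induces $P$. Its response law is within $6\delta$ of that of $\mathcal M_\theta$, so its value of $P(Y=1\mid do(X=1))$ is within $\varepsilon/4+6\delta<\varepsilon/2$ of $g(\theta)$. The points $g(\theta)$ are $\varepsilon/4$-dense in $\Lambda$, which completes the proof. □

**Theorem 3** *[Dichotomy for Bidirected Edges].*

*Proof.* If $\mathcal B$ is a disjoint union of cliques, apply Proposition 2 and Corollary 1.

Otherwise $\mathcal B$ has an induced path $\langle A,B,C\rangle$. Make all edges of $\mathcal B$ bidirected, give each of its vertices $V$ a new parent $E_V$, and add

$$W_1\to X\leftarrow W_2,\qquad X\to A,\qquad X\to C.$$

The result is ancestral. Its only collider with children is $X$, and $W_1\to X\leftarrow W_2$ is not inducing, so it is a MAG.

For each edge $V\leftrightarrow V'$, the triples $\langle E_V,V,V'\rangle$ and $\langle E_{V'},V',V\rangle$ are unshielded colliders. The bidirected edges of the PAG are therefore exactly those of $\mathcal B$. The collider at $X$ and the non-colliders $\langle W_1,X,A\rangle$ and $\langle W_1,X,C\rangle$ force $X\to A$ and $X\to C$, which are unconfounded by Fact 4. Thus the MEC has a unique maximal diagram: the hereditary diagram obtained by turning all edges $E_V\to V$ and $W_i\to X$ into bows.

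Take all variables binary. Use the two SCMs of Example 3, and set all other variables to zero. In every SCM compatible with the maximal diagram, $X$ is independent of $(A_0,A_1,B,C_0,C_1)$, and $(A_0,A_1)$ is independent of $(C_0,C_1)$. For this observational distribution, the argument of Example 3 makes $A_0\oplus A_1$ constant. Since $A_0$ is a fair bit, the identified set of $P(A_0=0,A_1=1)$ is $\{0,1/2\}$.

Now perturb both SCMs as in Steps 3 and 4 of the previous proof, using a private coin for every variable. The substitution $U_i'=U_i\oplus\theta X$ shows that they still share their observational distribution. This distribution is positive and faithful for all but finitely many $\delta\in(0,1]$.

For small $\delta$, compactness confines the identified set to the $1/8$-neighborhood of $\{0,1/2\}$. The two perturbed SCMs attain a value near each point. The identified set is therefore not an interval. □
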